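# ADMISSIBILITY OF THE UNIT STEPSIZE ALONG SUPERLINEAR DIRECTIONS, WITHOUT CONSTRAINT QUALIFICATION OR SECOND-ORDER CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

J.F. Bonnans gave a globally convergent penalty method that eventually takes the unit stepsize along superlinear directions, if the constraint gradients are independent and a second-order sufficiency condition holds. We modify the method so that both hypotheses can be deleted. As in his theorem, the Hessian approximations are bounded and uniformly positive definite. For smooth equality and inequality constraints, if the iterates converge to a feasible point and the computed directions are superlinear, then after finitely many iterations the penalty function stops changing and the Armijo rule accepts the unit stepsize. The same holds for any closed convex cone of constraints if the limit has a Lagrange multiplier.

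## I - INTRODUCTION

The problem studied in this paper is

$$\text{Min } f(x),\qquad g(x)\in K, \tag{1.1}$$

where $K\subset\mathbb R^m$ is a nonempty closed convex cone, and $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz first derivatives. This covers equality constraints ($K=\{0\}$), inequalities and semidefinite constraints. Norms are Euclidean.

Let $K^\circ$ be the polar cone of $K$. For $z\in K$ let $N(z)=\{\lambda\in K^\circ:\lambda^tz=0\}$. This mapping is monotone: $(\lambda-\lambda')^t(z-z')\ge0$ if $\lambda\in N(z)$ and $\lambda'\in N(z')$. With $L(x,\lambda)=f(x)+\lambda^tg(x)$, the optimality system is

$$\nabla_xL(\bar x,\bar\lambda)=0,\qquad g(\bar x)\in K,\qquad\bar\lambda\in N(g(\bar x)). \tag{1.2}$$

We denote by $\Lambda(\bar x)$ the set of these $\bar\lambda$, and call $\bar x$ a KKT point if $\Lambda(\bar x)\neq\emptyset$.

At a point $x^k$, sequential quadratic programming (SQP) computes the solution $\hat d^k$ of

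$$\text{Min }\nabla f(x^k)^td+\tfrac12d^tH^kd,\qquad g(x^k)+g'(x^k)d\in K. \tag{1.3}$$

Throughout the paper the matrices $H^k$ are symmetric and, for some $\alpha,\alpha'>0$,

$$\alpha\|d\|^2\le d^tH^kd\le\alpha'\|d\|^2\quad\text{for all }d\text{ and }k. \tag{1.4}$$

When $x^k\to\bar x$, directions $d^k$ are called *superlinear* if

$$\|x^k+d^k-\bar x\|=o(\|x^k-\bar x\|). \tag{1.5}$$

Global convergence is usually obtained by a line search on an exact penalty function (S.P. Han [13]). Since (1.3) may be inconsistent, the linearized constraints are often penalized too (R. Fletcher [10], J.F. Bonnans, D. Gabay [6]). N. Maratos [17] observed that such a line search can refuse the unit stepsize in spite of (1.5). The classical remedies are a correction of the step (D.Q. Mayne, E. Polak [18]) and a nonmonotone test (R.M. Chamberlain et al. [8]).

J.F. Bonnans [4] avoids both devices. For $K=\{0\}$ he uses the function

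$$f(x)+p^tg(x)+r\|g(x)\|, \tag{1.6}$$

with $p$ close to the multiplier and $r$ small. His main result [4, Theorem 3.1] gives global convergence in a subsequential sense. It also states that the stepsize is eventually one if $x^k\to\bar x$, the $\hat d^k$ are superlinear, the data are $C^3$, and

- the constraint gradients are linearly independent at $\bar x$;
- the second-order sufficiency condition holds at $\bar x$.

In the final phase of that method, $p$ is reset at every iteration.

Later work treats inequalities [5] and dispenses with strict complementarity (J.F. Bonnans, G. Launay [7]); see also A.F. Izmailov, M.V. Solodov [15]. A qualification condition and a second-order condition are still used there, as in the recent line search of A.S. Berahas, R. Bollapragada, J. Shi [1]. The stabilized method of P.E. Gill, V. Kungurtsev, D.P. Robinson [12] allows dependent gradients, but relies on second-order sufficiency. A.F. Izmailov [14] works without these two hypotheses on a different question, the acceptance of exact-Hessian steps attracted by a critical multiplier. C.-P. Lee, S.J. Wright [16] obtain unit steps for degenerate convex regularized problems, under an error bound.

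We show that neither hypothesis is needed, and that no growth or rank condition has to replace them. Our algorithm solves one convex subproblem per iteration and performs an Armijo search along a straight line. Suppose that its iterates converge to a feasible point at which $\nabla f$ and $g'$ have directional derivatives. If $K$ is not polyhedral, suppose also that a multiplier exists there. If the computed directions are superlinear, then **the penalty function is eventually fixed and the stepsize is eventually one** (Theorem 3.1 b). The computed multipliers are not assumed bounded, and the limit need not be an isolated solution. We know of no earlier admissibility theorem of this generality.

Under linear independence it is enough that the $\hat d^k$ be superlinear, so the situation of [4] is included (Theorem 3.1 c). The global statement is also stronger for bounded iterates and multipliers: every limit point is a KKT point, and the whole sequence converges if $f,g$ are subanalytic and $K$ is semialgebraic. As in [4], (1.5) is a hypothesis, and we do not discuss how to choose $H^k$. Unlike [4], we use only the Euclidean norm.

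The method adds a quadratic term to (1.6). This term enforces feasibility, so that $r$ never has to increase. Since $r$ also stays away from zero, each change of $p$ moves it a definite amount towards a multiplier, and only finitely many changes can occur. Paragraph II gives the local estimate, with the best possible bound on $r$. Paragraph III gives the algorithm and the main theorem.

Several ingredients have antecedents. A nonsmooth penalty is combined with an augmented Lagrangian by M.P. Friedlander, M.A. Saunders [11]. The decrease of the distance to a multiplier is familiar from the convex method of multipliers (R.T. Rockafellar [19]). Unit steps without second derivatives were studied for unconstrained problems by F. Facchinei [9]. The Łojasiewicz inequality was applied to SQP methods by J. Bolte, E. Pauwels [3] and J. Wang, C.G. Petra [20].

## II - LOCAL PROPERTIES OF AN ENLARGED CLASS OF PENALTY FUNCTIONS

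For $p\in\mathbb R^m$, $r>0$ and $c>0$, define

$$\begin{aligned}\psi(w)&=p^tw+r\|w\|+\tfrac c2\|w\|^2,\\ h(y)&=\min\{\psi(w):y-w\in K\},\\ \theta(x)&=f(x)+h(g(x)).\end{aligned} \tag{2.1}$$

The function $h$ is finite and convex. If $K=\{0\}$, then $h=\psi$. In that case this paragraph is also valid for $c=0$, which gives (1.6).

Given $x$ and a matrix $H$ as in (1.4), the direction $d$ is the unique solution of

$$\text{Min }\nabla f(x)^td+\tfrac12d^tHd+h(g(x)+g'(x)d),\qquad d\in\mathbb R^n. \tag{2.2}$$

Put $y=g(x)+g'(x)d$, let $w$ attain the minimum defining $h(y)$, and put $z=y-w\in K$. The predicted decrease and the linearization error are

$$\Delta=h(g(x))-h(y)-\nabla f(x)^td,\qquad q=g(x+d)-y. \tag{2.3}$$

The letter $C$ denotes positive constants that may change from line to line.

**Proposition 2.1**

(i) There is $\lambda$ such that

$$\nabla_xL(x,\lambda)=-Hd,\qquad\lambda\in N(z), \tag{2.4}$$

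$$\|\lambda-p\|\le r\ \text{ if }w=0,\qquad\lambda-p=(r+c\|w\|)\frac w{\|w\|}\ \text{ if }w\ne0. \tag{2.5}$$

Any such $\lambda$ satisfies

$$\lambda^tw=\psi(w)+\tfrac c2\|w\|^2,\qquad\lambda^tg(x)=\lambda^tw+\nabla f(x)^td+d^tHd. \tag{2.6}$$

(ii) We have $\Delta\ge d^tHd$. For fixed $(p,r,c)$, for $x,d$ in bounded sets and for $\rho\in[0,1]$,

$$\theta(x+\rho d)\le\theta(x)-\rho\Delta+C\rho^2\|d\|^2. \tag{2.7}$$

(iii) If (1.3), written at $(x,H)$, has a solution $\hat d$ with a multiplier $\hat\lambda$, then

$$\alpha\|d-\hat d\|^2\le(\hat\lambda-\lambda)^tw. \tag{2.8}$$

In particular $d=\hat d$ if $w=0$ or if $\|\hat\lambda-p\|\le r$. □

**Proof**

(i) The function $h$ is the infimal convolution of $\psi$ with the indicator function of $K$, and the infimum is attained. Hence $\partial h(y)=\partial\psi(w)\cap N(z)$, and (2.4), (2.5) are the optimality conditions of (2.2). The first identity in (2.6) follows from (2.5). The second follows from $\lambda^tz=0$ and (2.4).

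(ii) Since $\lambda\in\partial h(y)$, we have $\Delta\ge-\nabla_xL(x,\lambda)^td=d^tHd$. By convexity,

$$f(x)+\rho\nabla f(x)^td+h(g(x)+\rho g'(x)d)\le\theta(x)-\rho\Delta.$$

This gives (2.7), because $h$, $\nabla f$ and $g'$ are Lipschitz on bounded sets.

(iii) Put $\hat z=g(x)+g'(x)\hat d$. Then

$$0\le(\lambda-\hat\lambda)^t(z-\hat z)=-(d-\hat d)^tH(d-\hat d)-(\lambda-\hat\lambda)^tw,$$

which gives (2.8). If $\|\hat\lambda-p\|\le r$, the right-hand side of (2.8) is nonpositive by (2.5). □

Now let $x^k\to\bar x$, and let $(p^k,r_k,c_k)$ be a bounded sequence of parameters. We attach the index $k$ to all the objects above. Consider the hypotheses

$$\nabla f\text{ and }g'\text{ have directional derivatives at }\bar x\text{ in every direction}, \tag{2.9}$$

$$\text{for large }k\text{ there is }\bar\lambda^k\in\Lambda(\bar x)\text{ with }\|\bar\lambda^k-p^k\|\le r_k. \tag{2.10}$$

Condition (2.9) holds in particular for $C^2$ data.

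**Theorem 2.1**

Suppose that (1.4), (2.9), (2.10) hold and that the solutions $d^k$ of (2.2) are superlinear. Then

$$\theta_k(x^k+d^k)-\theta_k(x^k)\le-\tfrac12\Delta_k+2r_k\|q^k\|+o(\Delta_k). \tag{2.11}$$

Let $M$ be a Lipschitz constant of $g'$ near $\bar x$, and let $0<\sigma<1/2$. If

$$M\limsup r_k<(\tfrac12-\sigma)\alpha, \tag{2.12}$$

then $\theta_k(x^k+d^k)\le\theta_k(x^k)-\sigma\Delta_k$ for large $k$. □

We first prove two lemmas under these hypotheses. We drop the index $k$ and put $e=x-\bar x$, so that $d=-e+o(\|e\|)$. Define the affine function

$$Q(\mu)=L(x+d,\mu)-L(x,\mu)-\nabla_xL(x,\mu)^td=Q(0)+\mu^tq.$$

**Lemma 2.1**

Uniformly for bounded $\mu$,

$$Q(\mu)=L(x,\mu)-L(\bar x,\mu)-\nabla_xL(\bar x,\mu)^te+o(\|e\|^2).\qquad\square$$

**Proof**

Let $F=(f,g)$, and let $D(v)$ be the derivative of $F'$ at $\bar x$ in the direction $v$. The difference quotients of $F'$ are Lipschitz in $v$ with a common constant, so they converge uniformly on the unit sphere. Hence $F'(\bar x+v)=F'(\bar x)+D(v)+o(\|v\|)$, with $D$ positively homogeneous. Integration gives

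$$F(x)-F(\bar x)-F'(\bar x)e=\tfrac12D(e)e+o(\|e\|^2).$$

Let $R(v)=F(x+v)-F(x)-F'(x)v$. The sum of $R(-e)$ and the left-hand side above is

$$(F'(x)-F'(\bar x))e=D(e)e+o(\|e\|^2).$$

Thus $R(-e)=\frac12D(e)e+o(\|e\|^2)$ as well. Finally,

$$\|R(d)-R(-e)\|\le C\|e\|\,\|d+e\|=o(\|e\|^2).$$

Take the scalar product with $(1,\mu)$. □

The next lemma takes the place of the second-order condition. It bounds the curvature terms by the predicted decrease, whatever their sign.

**Lemma 2.2**

We have $c\|w\|\to0$ and

$$Q(\lambda)+Q(\bar\lambda)\le\Delta+o(\|e\|^2).\qquad\square$$

**Proof**

By (2.5) and (2.10), $(\lambda-\bar\lambda)^tw\ge c\|w\|^2$. By monotonicity, $(\lambda-\bar\lambda)^t(z-g(\bar x))\ge0$. Adding these inequalities,

$$c\|w\|^2\le(\lambda-\bar\lambda)^t(y-g(\bar x))\le(2r+c\|w\|)\,\|y-g(\bar x)\|.$$

Multiply by $c$. Since $r,c$ are bounded and $y\to g(\bar x)$, we get $c\|w\|\to0$. In particular $\lambda$ is bounded.

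If $g(x)-v\in K$, then $\psi(v)\ge\bar\lambda^tv\ge\bar\lambda^tg(x)$. Therefore, by (1.2) and Lemma 2.1,

$$\theta(x)\ge L(x,\bar\lambda)=f(\bar x)+Q(\bar\lambda)+o(\|e\|^2). \tag{2.13}$$

On the other hand, $h(y)=\psi(w)\le\lambda^tw=\lambda^ty$, so

$$\theta(x)-\Delta=f(x)+\nabla f(x)^td+h(y)\le L(x+d,\lambda)-Q(\lambda).$$

By (2.4) and (1.4), $\nabla_xL(\cdot,\lambda)=O(\|e\|)$ on the segment $[\bar x,x+d]$, whose length is $o(\|e\|)$. Moreover $L(\bar x,\lambda)\le f(\bar x)$, since $\lambda\in K^\circ$. Hence

$$\theta(x)-\Delta\le f(\bar x)-Q(\lambda)+o(\|e\|^2).$$

Comparison with (2.13) proves the lemma. □

**Proof of Theorem 2.1**

We have $g(x+d)-(w+q)=z\in K$ and $\|q\|\le\frac M2\|d\|^2$. Since $c\|w\|\to0$,

$$h(g(x+d))\le\psi(w+q)\le\psi(w)+p^tq+r\|q\|+o(\|e\|^2).$$

Thus

$$\theta(x+d)\le\theta(x)-\Delta+Q(p)+r\|q\|+o(\|e\|^2).$$

The midpoint of $\lambda$ and $\bar\lambda$ is within $r+o(1)$ of $p$. As $Q$ is affine with gradient $q$, Lemma 2.2 gives

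$$Q(p)\le\tfrac12\Delta+r\|q\|+o(\|e\|^2).$$

Since $\Delta\ge\alpha\|d\|^2$ and $\|e\|\le2\|d\|$ for large $k$, this proves (2.11). The last assertion follows from $2r\|q\|\le(Mr/\alpha)\Delta$. □

**Remark 2.1**

The theorem applies to any superlinear solutions of (1.3) that have bounded multipliers $\hat\lambda^k$. Take $p^k=\hat\lambda^k$ and fixed $r,c$. Then $d^k=\hat d^k$ by Proposition 2.1 (iii). Condition (2.10) holds because all limit points of $\{\hat\lambda^k\}$ belong to $\Lambda(\bar x)$.

**Remark 2.2**

The constant in (2.12) cannot be increased. Take

$$f=x_1^2/2,\qquad g=x_2+Mx_1^2/2,\qquad K=\{0\},\qquad H=I,\qquad 0<p<r,$$

and $x=(t,-Mt^2/2)$ with $t\to0$. The solution of (1.3) is $-t(1,-Mt)/(1+M^2t^2)$. It is superlinear, and it solves (2.2) because its multiplier is $O(t^2)$. We find

$$\Delta=t^2+o(t^2),\qquad\theta(x+d)-\theta(x)=-\tfrac12\big(1-(p+r)M\big)t^2+o(t^2).$$

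If $Mr>\frac12-\sigma$ and $p$ is close to $r$, the unit stepsize is refused.

Inequality (2.11) can also fail without (2.9), or without the lower bound in (1.4), even when there is no constraint. For $f=x^2(2+\sin\log|x|)$, $x=\exp(-2\pi k)$ and $H=5$, we get $d=-x$ and a decrease of $2\Delta/5$. For $f=x^4$ and $H=4x^2$, we get $d=-x$ and a decrease of $\Delta/4$.

It remains to find suitable parameters in finitely many trials, without knowing $M$, $\alpha$ or $\Lambda(\bar x)$.

## III - A GLOBALLY CONVERGENT ALGORITHM THAT PRESERVES SUPERLINEAR CONVERGENCE

**Algorithm 1**

0) Choose $x^1$, $p^1$, $r_1>0$, $c_1\ge\max(1,\|p^1\|^3)$, $\beta\in\,]0,1[$, $\sigma\in\,]0,1/2[$ and $\kappa\ge0$. Set $k=1$.

1) Choose $H^k$. Solve (2.2), obtaining $d^k$, $w^k$ and some $\lambda^k$ satisfying (2.4), (2.5).

2) Let $\rho_k$ be the largest of $1,\beta,\beta^2,\dots$ such that

$$\theta_k(x^k+\rho_kd^k)\le\theta_k(x^k)-\sigma\rho_k\Delta_k. \tag{3.1}$$

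Set $x^{k+1}=x^k+\rho_kd^k$.

3) Set $r_{k+1}=r_k/2$ if

$$\rho_k<1,\qquad\|d^k\|\le1,\qquad8r_k\|q^k\|>(1-2\sigma)\Delta_k. \tag{3.2}$$

Otherwise set $r_{k+1}=r_k$.

4) Set $p^{k+1}=\lambda^k$ and $c_{k+1}=\max(2c_k,\|\lambda^k\|^3)$ if

$$c_k\|d^k\|^{3/2}\le1,\qquad\|w^k\|>\kappa\|d^k\|^{3/2}. \tag{3.3}$$

Otherwise keep $p$ and $c$ unchanged. Increase $k$ by one and return to 1). □

The line search terminates by Proposition 2.1 (ii). Its first trial provides $q^k$, so steps 3) and 4) need no further evaluation of $f$ or $g$.

Let $S$ be the set of iterations at which (3.3) holds, and put $t_k=\theta_k(x^k)$. By construction,

$$\|p^k\|\le c_k^{1/3},\qquad h_k\ge-\frac{\|p^k\|^2}{2c_k}\ge-\frac12,\qquad\sum_{k\in S}c_k^{-\varepsilon}<\infty\ \text{ for all }\varepsilon>0. \tag{3.4}$$

Reducing $r$ cannot increase $\theta$, so

$$t_{k+1}\le t_k-\sigma\rho_k\Delta_k\qquad(k\notin S). \tag{3.5}$$

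**Lemma 3.1**

Let $\{x^k\}$ be bounded. Then $r_k$ is eventually equal to some $r>0$. If in addition $S$ is finite, then $d^k\to0$, and $\|w^k\|\le\kappa\|d^k\|^{3/2}$ for large $k$. □

**Proof**

Let $M$ be a Lipschitz constant of $g'$ on a ball containing all points within distance one of the iterates. Then (3.2) implies $4Mr_k>(1-2\sigma)\alpha$. So $r_k$ is halved only finitely often.

If $S$ is finite, $h_k$ is eventually a fixed function $h$. Comparing $d^k$ with $0$ in (2.2) gives

$$\nabla f(x^k)^td^k+\tfrac\alpha2\|d^k\|^2-\tfrac12\le h(g(x^k)),$$

so $\{d^k\}$ is bounded. By Proposition 2.1 (ii), $\rho_k$ is bounded away from zero. As $t_k$ is bounded below, (3.5) yields $\sum\|d^k\|^2<\infty$. The first inequality of (3.3) therefore holds for large $k$, so the second must fail. □

**Lemma 3.2**

Let $\{x^k\}$ be bounded, and let $r$ be the final value of $r_k$. Suppose that there are $\mu\in\mathbb R^m$ and $C$ such that, for all large $k\in S$,

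$$(\lambda^k-\mu)^tw^k\le\Big(\frac r4+C\|d^k\|^{1/2}\|\lambda^k-\mu\|\Big)\|w^k\|. \tag{3.6}$$

Then $S$ is finite. □

**Proof**

Put $a_k=\|p^k-\mu\|$ and $\eta_k=C\|d^k\|^{1/2}$. For large $k\in S$ we have $w^k\ne0$ and $p^{k+1}=\lambda^k$. By (2.5), $p^k=\lambda^k-s\,w^k/\|w^k\|$ with $s\ge r$. Hence

$$\begin{aligned}a_k^2&=a_{k+1}^2+s^2-2s\,(\lambda^k-\mu)^tw^k/\|w^k\|\\&\ge a_{k+1}^2+\tfrac12s^2-2s\eta_ka_{k+1}\\&\ge(1-4\eta_k^2)\,a_{k+1}^2+\tfrac14r^2.\end{aligned}$$

For $k\notin S$ we have $a_{k+1}=a_k$. By (3.3) and (3.4), $\sum_{k\in S}\eta_k^2<\infty$. The product of the factors $1-4\eta_k^2$ over large $k\in S$ is thus positive, so $\{a_k\}$ is bounded. Summing

$$\tfrac14r^2\le a_k^2-a_{k+1}^2+4\eta_k^2a_{k+1}^2$$

over large $k\in S$ shows that $S$ is finite. □

We call a point $x$ *singular* if there is $\nu\in K^\circ$, $\nu\ne0$, with $g'(x)^t\nu=0$ and $\nu^tg(x)\ge0$. For $K=\{0\}$ this means that the constraint gradients are dependent. At a feasible point it means that Robinson's qualification condition fails.

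**Theorem 3.1**

Let $\{x^k\}$ be computed by Algorithm 1, with matrices satisfying (1.4).

**a)** One of the following holds.

(i) $\{x^k\}$ and $\{\lambda^k\}$ are bounded, and every limit point of $\{x^k\}$ is a KKT point.

(ii) $\{x^k\}$ is bounded, $\{\lambda^k\}$ is not, and some limit point of $\{x^k\}$ is singular.

(iii) $\{x^k\}$ is unbounded. In this case $\{\lambda^k\}$ is unbounded, or $t_k\to-\infty$, or $\liminf(\|d^k\|+\|w^k\|)=0$.

**b)** Let $\kappa>0$. Suppose that $x^k$ converges to a feasible point $\bar x$ satisfying (2.9), and that the $d^k$ are superlinear. If $K$ is not polyhedral, suppose that $\Lambda(\bar x)\ne\emptyset$. Then

$$\begin{cases}\bar x\text{ is a KKT point},\\(p^k,r_k,c_k)\text{ is constant and }\rho_k=1\text{ for large }k,\\x^k\to\bar x\text{ superlinearly.}\end{cases} \tag{3.7}$$

**c)** Suppose that $x^k$ converges to a feasible point $\bar x$ satisfying (2.9). Suppose that for large $k$ problem (1.3) has a solution $\hat d^k$ with a multiplier $\hat\lambda^k$, and that the $\hat d^k$ are superlinear. Then (3.7) holds in each of the following cases.

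(i) $K=\{0\}^{m_1}\times\mathbb R_-^{m_2}$, and the gradients of the constraints active at $\bar x$ are linearly independent. Here $\kappa\ge0$ is arbitrary.

(ii) $\kappa=0$ and $\{\hat\lambda^k\}$ converges. In this case $d^k=\hat d^k$ for large $k$.

**d)** In case a)(i), if $f,g$ are subanalytic (for instance analytic or semialgebraic) and $K$ is semialgebraic, then $\sum\|x^{k+1}-x^k\|<\infty$. Hence $x^k$ converges to a KKT point. □

**Proof**

**a)** *Unbounded iterates.* Suppose that $\{\lambda^k\}$ is bounded and that $t_k\not\to-\infty$. Then $\{p^k\}$ is bounded, and $c_k\|w^k\|\le C$ by (2.5). If $S$ is infinite, $d^k$ and $w^k$ tend to zero along $S$.

If $S$ is finite, (3.5) gives $\sum\rho_k\|d^k\|^2<\infty$. On the other hand $\sum\rho_k\|d^k\|=\infty$, since $\{x^k\}$ is unbounded. So $d^k\to0$ along a subsequence. Along it $w^k\to0$, because (3.3) fails. This proves (iii).

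*Bounded iterates, unbounded multipliers.* Take a subsequence with $\|\lambda^k\|\to\infty$, $x^k\to\hat x$ and $\lambda^k/\|\lambda^k\|\to\nu\in K^\circ$. By (2.6) and (3.4),

$$(\lambda^k)^tg(x^k)\ge\tfrac\alpha2\|d^k\|^2-C.$$

Hence $\nu^tg(\hat x)\ge0$ and $\|d^k\|=O(\|\lambda^k\|^{1/2})$. Dividing (2.4) by $\|\lambda^k\|$ gives $g'(\hat x)^t\nu=0$. This proves (ii).

*Bounded iterates and multipliers.* Now $p^k$, $d^k$, $c_k\|w^k\|$ and $c_{k+1}/c_k$ are bounded. If $k\notin S$, then either $\|w^k\|\le\kappa\|d^k\|^{3/2}$ or $1/c_k<\|d^k\|^{3/2}$. In both cases

$$\|w^k\|\le C\|d^k\|^{3/2}\qquad(k\notin S). \tag{3.8}$$

If $k\in S$, then $\|d^k\|\le c_k^{-2/3}$ and $\|w^k\|\le C/c_k$. So $\|g(x^j)-z^k\|\le Cc_k^{-2/3}$ for $j=k,k+1$, and

$$-C/c_k\le h_j(g(x^j))\le\psi_j(g(x^j)-z^k)\le Cc_k^{-1/3}.$$

It follows that

$$\|x^{k+1}-x^k\|+|t_{k+1}-t_k|\le Cc_k^{-1/3}\qquad(k\in S). \tag{3.9}$$

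Since $t_k$ is bounded below, (3.4), (3.5) and (3.9) show that $t_k$ has a finite limit $\bar t$ and that $\sum_{k\notin S}\rho_k\Delta_k<\infty$. Also $\liminf\|d^k\|=0$, by Lemma 3.1 if $S$ is finite and by (3.3) otherwise.

Suppose that a limit point $\hat x$ is not a KKT point. No subsequence can have both $x^k\to\hat x$ and $d^k\to0$. Indeed $w^k$ would tend to zero along it, and (2.4) would give (1.2) in the limit. So there are a ball $B$ centred at $\hat x$ and $\eta>0$ such that $\|d^k\|\ge\eta$ whenever $k$ is large and $x^k\in B$.

For such $k$ we have $k\notin S$ and $\alpha\eta\|x^{k+1}-x^k\|\le\rho_k\Delta_k$. The steps starting in $B$ therefore have finite total length. As $\hat x$ is a limit point, the sequence eventually stays in $B$. This contradicts $\liminf\|d^k\|=0$ and proves (i).

**b)** The proof has three steps.

*Step 1: if $S$ is finite and the $d^k$ are superlinear, then (3.7) holds.* This step is valid for every $\kappa\ge0$. By Lemma 3.1 the parameters are eventually equal to some $(p,r,c)$, and $d^k\to0$, $w^k\to0$. By (2.4) and (2.5), $\{\lambda^k\}$ has a limit point $\bar\lambda\in\Lambda(\bar x)$ with $\|\bar\lambda-p\|\le r$. So (2.10) holds, and Theorem 2.1 gives (2.11).

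If $\rho_k<1$ for infinitely many $k$, then for these $k$ we have $\Delta_k>0$ and

$$2r\|q^k\|\ge\big(\tfrac12-\sigma-o(1)\big)\Delta_k.$$

Then (3.2) holds infinitely often, although $r_k$ is eventually constant. This contradiction shows that $\rho_k=1$ for large $k$, and (1.5) gives the superlinear rate.

It remains to prove that $S$ is finite. Suppose it is infinite. In the next two steps $k\to\infty$ in $S$, and we drop the index. With $e=x-\bar x$, we have $c\to\infty$ and

$$\|e\|\le2\|d\|\le2c^{-2/3}.$$

*Step 2: $\Lambda(\bar x)$ is not empty.* Only the polyhedral case needs proof. Put $s=c^{2/3}\|w\|$. By (2.5) and (3.4),

$$\|\lambda\|\le Cc^{1/3}(1+s),\qquad\lambda^tw\ge c^{-1/3}(s^2-s).$$

Since $\lambda^tz=0$ and $\|y-g(\bar x)\|\le Cc^{-2/3}$,

$$0\le-\lambda^tg(\bar x)=\lambda^t(y-g(\bar x))-\lambda^tw\le c^{-1/3}\big(C(1+s)-s^2\big).$$

Thus $s$ is bounded, $\lambda^tg(\bar x)\to0$ and $\|\lambda\|\,\|e\|\to0$. With (2.4), the last relation gives $\nabla_xL(\bar x,\lambda)\to0$. So $(-\nabla f(\bar x),0)$ lies in the closure of

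$$\{(g'(\bar x)^t\mu,\ g(\bar x)^t\mu):\mu\in K^\circ\}.$$

This set is a linear image of a polyhedral cone, hence closed. Therefore $\Lambda(\bar x)\ne\emptyset$.

*Step 3: Lemma 3.2 applies.* Fix $\mu\in\Lambda(\bar x)$. By monotonicity,

$$(\lambda-\mu)^tw\le(\lambda-\mu)^t(y-g(\bar x)).$$

We have $y-g(\bar x)=g'(x)(e+d)+O(\|d\|^2)$ and, by (2.4) and (1.2),

$$g'(x)^t(\lambda-\mu)=-Hd-\nabla_xL(x,\mu)=O(\|d\|).$$

The constants in these estimates do not depend on $\lambda$. Using the second inequality of (3.3), we obtain

$$(\lambda-\mu)^tw\le C(1+\|\lambda-\mu\|)\|d\|^2\le\frac C\kappa\|d\|^{1/2}(1+\|\lambda-\mu\|)\|w\|.$$

As $d\to0$, this implies (3.6). So $S$ is finite, a contradiction.

**c)** By Step 1, it suffices to show that $S$ is finite and that the $d^k$ are superlinear.

(i) The point $\bar x$ is not singular. By a), $\{\lambda^k\}$ is bounded and $\bar x$ has a multiplier $\bar\lambda$, which is unique. If $S$ were infinite, $d^k$ and $w^k$ would tend to zero along $S$, and so $\lambda^k\to\bar\lambda$ along $S$. But by (2.5), consecutive terms of this subsequence are at distance at least $r$. Hence $S$ is finite.

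By Lemma 3.1, $d^k\to0$ and $w^k=o(\|d^k\|)$. Since also $\hat d^k\to0$, both $\lambda^k$ and $\hat\lambda^k$ eventually vanish on the constraints inactive at $\bar x$. From

$$g'(x^k)^t(\lambda^k-\hat\lambda^k)=-H^k(d^k-\hat d^k)$$

and linear independence, we get $\|\lambda^k-\hat\lambda^k\|\le C\|d^k-\hat d^k\|$. Then (2.8) gives $\|d^k-\hat d^k\|\le C\|w^k\|=o(\|d^k\|)$. Hence $d^k-\hat d^k=o(\|\hat d^k\|)$, and the $d^k$ are superlinear.

(ii) Let $\mu=\lim\hat\lambda^k$. By (2.8),

$$(\lambda^k-\mu)^tw^k\le(\hat\lambda^k-\mu)^tw^k\le\tfrac r4\|w^k\|$$

for large $k$. So $S$ is finite by Lemma 3.2. Since $\kappa=0$, Lemma 3.1 gives $w^k=0$, and hence $d^k=\hat d^k$, for large $k$.

**d)** We use the following result of J. Bolte, A. Daniilidis, A. Lewis [2, Theorem 3.1]. Let $\Phi$ be a subanalytic function with closed domain, continuous on its domain, and let $0\in\partial\Phi(\hat u)$, where $\partial$ is the limiting subdifferential. Then there are $\gamma\in\,]0,1[$ and $C$ such that

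$$|\Phi(u)-\Phi(\hat u)|^\gamma\le C\|v\|\quad\text{for all }u\text{ near }\hat u\text{ and all }v\in\partial\Phi(u).$$

Increasing $\gamma$ if necessary, we may take $\gamma\ge2/3$.

We apply this to the function $\Phi(x,\lambda)$ equal to $-L(x,\lambda)$ if $\lambda\in K^\circ$, and to $+\infty$ otherwise. By (2.4), $v^k=(H^kd^k,\ z^k-g(x^k))$ belongs to $\partial\Phi(x^k,\lambda^k)$. By (2.3) and (2.6),

$$t_k-L(x^k,\lambda^k)=\Delta_k-(d^k)^tH^kd^k-\tfrac12c_k\|w^k\|^2.$$

For $k\notin S$, (3.8) and the boundedness of $c_k\|w^k\|$ therefore give

$$\|v^k\|\le C\Delta_k^{1/2},\qquad|t_k-L(x^k,\lambda^k)|\le\Delta_k+C\Delta_k^{3/4}. \tag{3.10}$$

Put $\tau_k=t_k-\bar t$. We claim that for some $\gamma\in[2/3,1[$ and some $C$,

$$|\tau_k|^\gamma\le C\Delta_k^{1/2}\quad\text{for all large }k\notin S. \tag{3.11}$$

Otherwise there are indices $k_i\to\infty$, $k_i\notin S$, with $|\tau_{k_i}|^{1-1/i}>i\,\Delta_{k_i}^{1/2}$. Then $\Delta_{k_i}\to0$, and we may assume that $(x^{k_i},\lambda^{k_i})$ has a limit $\hat u$. By (3.10), $0\in\partial\Phi(\hat u)$ and $L(\hat u)=\bar t$. The quoted inequality at $\hat u$, with (3.10) and $\gamma\ge2/3$, gives $|\tau_{k_i}|^\gamma\le C\Delta_{k_i}^{1/2}$. For large $i$ this contradicts the choice of $k_i$, and (3.11) is proved.

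Let $\varphi(\tau)=\operatorname{sign}(\tau)|\tau|^{1-\gamma}$ and $\delta_k=\sigma\rho_k\Delta_k$. For large $k\notin S$ we have $\delta_k\le1$, so $(|\tau_k|+\delta_k)^\gamma\le C\Delta_k^{1/2}$ by (3.11). If $\Delta_k>0$, (3.5) then yields

$$\varphi(\tau_k)-\varphi(\tau_{k+1})\ge\varphi(\tau_k)-\varphi(\tau_k-\delta_k)\ge\frac{(1-\gamma)\delta_k}{(|\tau_k|+\delta_k)^\gamma}\ge\frac1C\|x^{k+1}-x^k\|.$$

The inequality between the extreme terms also holds if $\Delta_k=0$.

The function $\varphi$ is Hölder continuous. So by (3.9) and (3.4), both $\|x^{k+1}-x^k\|$ and $|\varphi(\tau_{k+1})-\varphi(\tau_k)|$ are summable over $S$. Summing over all large $k$ gives $\sum\|x^{k+1}-x^k\|<\infty$. □

**Example**

The situation of b) occurs in problems where neither hypothesis of [4] holds. In $\mathbb R^3$, take

$$f=x_1^2/2,\qquad g=(u,u^2),\qquad u=x_2+x_1^2,\qquad K=\{0\}.$$

The solutions form the $x_3$-axis, and the constraint gradients are dependent everywhere. Problem (1.3) is inconsistent at every infeasible point.

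Let $H=I$ and $p=0$, fix $r,c$, and let $\varepsilon=\|(x_1,x_2)\|\to0$. Then $d\to0$, because $h\ge0$ and $h(g(x))\to0$. By (2.4), $d=-\nabla f-\xi\nabla u$, where $\xi=\lambda_1+2u\lambda_2=-d_2\to0$. With (2.5) this gives $w_1=o(\|w\|)$. Since $w_2=2uw_1-u^2$, we get $w=O(\varepsilon^2)$. The identity $\xi\|\nabla u\|^2=u-w_1-2x_1^2$ then yields

$$d=-(x_1,x_2,0)+O(\varepsilon^2).$$

For $\kappa>0$, test (3.3) therefore fails near the axis. If $p^1=0$, $r_1$ satisfies (2.12) and $x^1$ is close enough to the axis, Theorem 2.1 shows that Algorithm 1 takes only unit steps, and it converges quadratically.
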